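# Simultaneous Updates Undo Partial Model Personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSim and FedAlt train a model with shared and personal parameters, updating the two groups simultaneously or alternately. We ask where they end up when training continues at a constant step size. Many such models are unchanged when a shared layer is scaled up and a personal layer is scaled down. We show that FedSim, which averages only one of these layers, steadily moves scale to the other. Minimizers at which the devices disagree are then unstable, and the loss rises by an amount that does not shrink with the step size. For a linear model with personal gains, trained locally by gradient flow, we compute the limit of FedSim exactly. If the local optima have equal norms, all devices end with the same non-personalized predictor. On the isotropic version of this model, FedAlt with device sampling converges to the global optimum without any step-size decay.

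## 1 Introduction

In federated learning with partial model personalization, $n$ devices share parameters $u$, and device $i$ keeps its own parameters $v_i$. Writing $V=(v_1,\dots,v_n)$, the objective is

$$F(u,V)=\frac1n\sum_{i=1}^n F_i(u,v_i).$$

Pillutla et al. (2022) analyze two algorithms for this problem. FedSim updates $u$ and $v_i$ together on each device. FedAlt updates $v_i$ first and $u$ afterwards. In both, the server averages only $u$. Their experiments favor FedAlt by a small margin, and an ablation finds that finetuning the personal parameters at the end helps FedSim more than FedAlt.

This raises a question: *does FedSim keep the personalization that it has learned?* Experience with FedAvg suggests that it does. Local steps bias the limit, but the bias vanishes with the step size. We show that this expectation fails when the boundary between shared and personal parameters cuts through a rescaling symmetry, as it does for a ReLU network with a personal output layer.

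**Contributions.** Let $\eta$ be the local step size times the number of local steps.

- *Instability.* With at least two local steps and two devices per round, FedSim leaves a fixed neighborhood of a heterogeneous minimizer within $O(\eta^{-2}\log(1/\eta))$ rounds. Distance is measured after removing the rescaling, and neither the neighborhood nor the rise in loss depends on $\eta$ (Theorem 3).
- *The exact limit.* For personal gains and local gradient flow, the gains grow like $t^{1/4}$. The predictors approach an explicit form determined by the local optima and the cohort size alone (Theorem 4). This can erase the entire benefit of personalization.
- *A separation.* For isotropic losses, FedAlt with sampling has expected excess loss $O(t^{-1/2})$ at a constant step size, while that of FedSim stays positive (Theorem 5). In a two-device example, the ratio of the two long-run losses is arbitrarily large, for every $\eta$.

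**Related work.** Simultaneous and alternating training of personal layers appear in Arivazhagan et al. (2019) and Collins et al. (2021). Chen et al. (2023) sharpen the rates of Pillutla et al. Both of these analyses assume global smoothness and tune the step size to the horizon. Zhu et al. (2026) compare the two update orders while the product of step size and iteration count stays bounded. None of these results describes the long-run limit when the devices disagree. For FedAvg on convex quadratics, that limit is studied by Pathak and Wainwright (2020), Charles and Konečný (2021) and Wang (2026). Ma and Obuchi (2026) study fixed points of a shared head in an unconstrained-feature model.

The conservation law that we start from is due to Arora et al. (2018) and Du et al. (2018). Kunin et al. (2021) describe how finite step sizes break it. Gu et al. (2023) analyze the slow drift of local SGD along a manifold of minimizers. Our analysis of FedAlt combines the method of Krasulina (1969) with the automatic step-size decay found by Arora et al. (2019). What is new here is the effect of averaging only one side of the symmetry, and the limit to which it leads.

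## 2 Personalized Models with a Rescaling Symmetry

Suppose that $u$ contains disjoint blocks $u^1,\dots,u^J$ and that each $v_i$ contains disjoint blocks $v_i^1,\dots,v_i^J$. There may be other parameters of either kind. We call the model *rescalable* if every $F_i$ is invariant under

$$(u^j,v_i^j)\mapsto(c\,u^j,\;v_i^j/c)\qquad\text{for each } j \text{ and each } c>0. \tag{1}$$

This holds when a layer of ReLU units feeds a personal output layer. Then $u^j$ collects the incoming weights and bias of unit $j$, and $v_i^j$ collects its outgoing weights. For a personal input layer the roles are exchanged.

Write $x=(u,V)$ and $V^j=(v_1^j,\dots,v_n^j)$. Let $\pi(x)$ be the rescaling of $x$ that has $\|u^j\|=1$ for all $j$. The points $x$ and $\pi(x)$ define the same predictors.

The simplest rescalable model has a *personal gain*:

$$F_i(u,v_i)=\ell_i(v_iu),\qquad u\in\mathbb R^d,\quad v_i\in\mathbb R. \tag{2}$$

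Here device $i$ predicts with the vector $v_iu$. A shared linear layer with a personal scale on each output is a product of such models whenever the loss is a sum over outputs.

## 3 Algorithms and Long-Run Analysis

In round $t$, the server draws a cohort $S^{(t)}$ of $m$ devices, uniformly and independently of the past. Each selected device trains from $(u,v_i)$ and obtains $(u_i^+,v_i^+)$. It keeps $v_i^+$, and the server sets $u^+=\frac1m\sum_{i\in S^{(t)}}u_i^+$.

- In **FedSim**, the device takes $\tau$ gradient steps of size $\gamma=\eta/\tau$ on $(u,v_i)$ jointly.
- In **FedAlt**, it first minimizes over $v_i$, as in the linear analysis of Collins et al. (2021). It then takes $\tau$ steps of size $\gamma$ on $u$.

Gradients are exact. We allow $\tau=\infty$, which means gradient flow for time $\eta$. Different step sizes for $u$ and $v_i$ reduce to this case by a constant rescaling of $v_i$.

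### 3.1 Assumptions

The first assumption concerns a point of a general rescalable model.

**Assumption 1 (Heterogeneous Stationary Point).** The point $x^\star$ is stationary for $F$, and each $F_i$ is $C^3$ near it. For each $j$, the blocks $u^j$ and $V^j$ of $x^\star$ are nonzero, and $g_i^j:=\nabla_{u^j}F_i(x^\star)$ is nonzero for some $i$. If $m=n$, we also require, for each $j$, that zero is not a convex combination of the vectors

$$h^{jl}=\frac1n\sum_{i=1}^n\nabla^2_{u^ju^l}F_i(x^\star)\,g_i^l,\qquad l=1,\dots,J.$$

The condition on $g_i^j$ says that the devices disagree about each unit. For $J=1$, the last condition says that the usual second-order term of local training (Nichol et al., 2018) does not vanish.

The second assumption concerns model (2). It keeps the gains from changing sign.

**Assumption 2 (Aligned Tasks).** Each $\ell_i$ is $\mu$-strongly convex and $L$-smooth, with minimizer $\theta_i$. The $\theta_i$ are not all parallel. There is a closed convex cone $\mathcal K$ such that, for all $i$ and all $w,w'\in\mathcal K$,

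$$\langle w,w'\rangle\ge0,\qquad w-\nabla\ell_i(w)/L\in\mathcal K,\qquad \langle w,\nabla\ell_i(0)\rangle<0\ \text{ if } w\neq0.$$

Training starts from $u^{(0)}\in\mathcal K\setminus\{0\}$ and $v_i^{(0)}>0$.

Gradient descent from $0$ shows that $\theta_i\in\mathcal K\setminus\{0\}$. The cone conditions hold in two basic cases.

- *Isotropic losses:* $\ell_i(w)=\frac12\|w-\theta_i\|^2$ with all $\langle\theta_i,\theta_j\rangle>0$, and $\mathcal K$ is generated by the $\theta_i$.
- *Separable losses:* $\ell_i$ is a sum over coordinates, $\theta_i$ has positive entries, and $\mathcal K$ is the nonnegative orthant.

### 3.2 One-Sided Averaging and the Imbalance

Define the *imbalance* of unit $j$, and its *disagreement* in a round with cohort $S$, by

$$Y^j=\frac1m\sum_{i=1}^n\|v_i^j\|^2-\|u^j\|^2,\qquad D^j=\frac1m\sum_{i\in S}\|u_i^{j,+}-u^{j,+}\|^2.$$

We write $\Delta$ for the change in a quantity over one round.

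**Lemma 1 (Imbalance Identity).** In a rescalable model that is differentiable at the local iterates, FedSim satisfies

$$\Delta Y^j=D^j+\frac{\gamma^2}{m}\sum_{i\in S}\sum_{k=0}^{\tau-1}\Big(\|\nabla_{v^j}F_i\|^2-\|\nabla_{u^j}F_i\|^2\Big), \tag{3}$$

with gradients taken at the $k$-th local iterate. For $\tau=\infty$, we have $\Delta Y^j=D^j$.

*Proof.* Differentiating (1) at $c=1$ gives $\langle u^j,\nabla_{u^j}F_i\rangle=\langle v_i^j,\nabla_{v^j}F_i\rangle$. So the first-order change of $\|v_i^j\|^2-\|u^j\|^2$ vanishes in each local step, and gradient flow conserves this quantity. Averaging gives $\|u^{j,+}\|^2=\frac1m\sum_{i\in S}\|u_i^{j,+}\|^2-D^j$. Adding these relations proves the lemma. ∎

In FedAvg both blocks are averaged, and a second disagreement term appears with the opposite sign. In FedSim that term is missing. The shared block shrinks, and its effective step size $\eta/\|u^j\|^2$ grows.

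The last term of (3) can offset the disagreement at a fixed point, but only where the curvature has reached order $1/\gamma$.

**Proposition 2 (Fixed Points).** Consider a rescalable model in which the blocks $u^j$ exhaust $u$. Let $m=n$ and $2\le\tau<\infty$, and let $x$ be a fixed point of FedSim. Suppose that each $F_i$ is $L'$-smooth on a convex set containing its local iterates, with $\gamma L'<1/8$. Then $x$ is stationary for every $F_i$ separately.

### 3.3 Comparing FedAlt and FedSim

We begin with general rescalable models. The proofs of this section's theorems and of Proposition 2 are in Appendix A.

**Theorem 3 (Instability of FedSim).** Consider a rescalable model under Assumption 1, with $m\ge2$ and $2\le\tau\le\infty$. Start FedSim at $x^\star$. There are constants $\epsilon,C>0$, independent of $\eta$, such that, with probability tending to one as $\eta\to0$,

$$\|\pi(x^{(t)})-\pi(x^\star)\|>\epsilon\qquad\text{for some } t\le C\eta^{-2}\log(1/\eta).$$

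Suppose also that $\pi(x^\star)$ is a strict local minimizer of $F$ among normalized points. Then $F(x^{(t)})\ge F(x^\star)+c$ in the first such round, with $c>0$ independent of $\eta$.

Thus a smaller step size does not reduce the damage. For personal gains we can say where FedSim goes. For $q\in(0,\infty)^n$ and a uniform cohort $S$, let

$$b(q)=\mathbf E\,\Big\|\frac1m\sum_{j\in S}\frac{\theta_j}{\sqrt{q_j}}\Big\|^2 .$$

For $m\ge2$, Lemma 6 shows that there is a unique $\xi\in(0,\infty)^n$ with

$$\frac{\xi_i}{2}=\frac{\|\theta_i\|^2}{\xi_i}-b(\xi),\qquad i=1,\dots,n. \tag{4}$$

**Theorem 4 (Limit of FedSim).** Consider model (2) under Assumption 2, with $m\ge2$, $\tau=\infty$ and any $\eta>0$. Almost surely, for every $i$,

$$\frac{v_i^{(t)}}{(mt/n)^{1/4}}\to\sqrt{\xi_i},\qquad v_i^{(t)}u^{(t)}-\frac1m\sum_{j\in S^{(t-1)}}\sqrt{\frac{\xi_i}{\xi_j}}\;\theta_j\to0 .$$

If the $\theta_i$ have equal norms, all $\xi_i$ are equal, so all devices asymptotically use the same predictor. If also $m=n$, this predictor converges to $\frac1n\sum_j\theta_j$.

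The limit does not depend on $\eta$, the initialization or the curvature of the losses. By (4), two devices with $\|\theta_i\|=\|\theta_j\|$ receive the same gain, however differently the shared direction fits them.

FedAlt moves scale in the opposite direction. Let $\Phi(u)=\min_VF(u,V)$ be the loss after finetuning the gains, and let $F^\star=\min F$.

**Theorem 5 (Convergence of FedAlt).** Consider the isotropic case of Assumption 2. Let $1\le\tau\le\infty$ and $\eta/\tau\le\|u^{(0)}\|^2/\max_i\|\theta_i\|^2$.

(a) If $m<n$, then $\mathbf E\,\Phi(u^{(t)})-F^\star=O(t^{-1/2})$.

(b) If $m=n$, then $\limsup_t\Phi(u^{(t)})-F^\star\le C\eta/\|u^{(0)}\|^2$, where $C$ depends only on the $\theta_i$.

**Finetuning does not close the gap.** Take isotropic losses, $2\le m<n$ and $\tau=\infty$. By Theorem 4, the shared direction of FedSim approaches that of $\sum_{j\in S}\theta_j/\sqrt{\xi_j}$, where $S$ is the latest cohort. Since $m<n$, these sums span the same space as the $\theta_j$, so they are not all parallel. The optimal direction is unique (Appendix A.3). Hence $\mathbf E\,\Phi(u^{(t)})-F^\star$ tends to a positive constant, independent of $\eta$, under FedSim. Under FedAlt it tends to zero.

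## 4 A Worked Example

Take $m=n=2$, $\tau=\infty$ and any $\eta>0$. For $0<\varepsilon\le1$, let

$$\ell_i(w)=\tfrac12(w_1-\theta_{i1})^2+\tfrac\varepsilon2(w_2-\theta_{i2})^2,\qquad\theta_1=(4,3),\quad\theta_2=(3,4).$$

Start from the personalized model $u=(1,1)$, $v_1=4$, $v_2=3$. Its loss is $\varepsilon/2$.

**FedSim loses all personalization.** The losses are separable and $\|\theta_1\|=\|\theta_2\|$. By Theorem 4, both predictors converge to $(3.5,3.5)$, the best non-personalized model. The loss converges to $(1+\varepsilon)/8$.

This is also visible with finitely many local steps. Over a fixed number of rounds, the iterates converge to those of the flow as $\tau\to\infty$. So there is a round in which the loss exceeds $1/9$ for all sufficiently large $\tau$.

**FedAlt keeps it.** Suppose that $u$ is positive and $u_2/u_1\in[3/4,4/3]$. After the gain is minimized, the residual $r=\theta_i-v_iu$ satisfies $u_1r_1+\varepsilon u_2r_2=0$. Hence $r_1=O(\varepsilon)$, and the two coordinates of $r$ have opposite signs or both vanish.

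During the shared update, each coordinate of $v_iu$ moves monotonically toward that of $\theta_i$. The ratio $u_2/u_1$ therefore moves toward $\theta_{i2}/\theta_{i1}$ and stays in $[3/4,4/3]$, while $u_1$ changes by a factor $1+O(\varepsilon)$. Averaging preserves both facts. The loss is thus $O(\varepsilon)$ in every round, uniformly in $\eta$ and without finetuning.

## 5 Discussion

These results do not contradict the guarantees of Pillutla et al. Their smoothness constants must hold globally, and their horizon is of order $\eta^{-2}$. Theorem 3 shows that one more logarithmic factor in the horizon is enough for the loss to rise. The mechanism is consistent with their finetuning ablation, but we have not tested whether it accounts for their measurements.

Two questions remain open. Theorem 4 is for local gradient flow, and we do not identify the limit for a fixed finite $\tau$. Our guarantees for FedAlt cover isotropic losses and the example above, and we do not claim that it is stable on every network.

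The imbalance is easy to monitor, and Lemma 1 suggests how to control it. With weight decay $\lambda$ on both blocks, $m=n$ and $\tau=\infty$, the same proof gives $Y^{j,+}=e^{-2\lambda\eta}Y^j+D^j$.

## References

- M. G. Arivazhagan, V. Aggarwal, A. K. Singh, S. Choudhary. Federated learning with personalization layers. arXiv:1912.00818, 2019.
- S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. ICML, 2018.
- S. Arora, Z. Li, K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. ICLR, 2019.
- Z. Charles, J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. AISTATS, 2021.
- Y. Chen, L. Cao, K. Yuan, Z. Wen. Sharper convergence guarantees for federated learning with partial model personalization. arXiv:2309.17409, 2023.
- L. Collins, H. Hassani, A. Mokhtari, S. Shakkottai. Exploiting shared representations for personalized federated learning. ICML, 2021.
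- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.
- X. Gu, K. Lyu, L. Huang, S. Arora. Why (and when) does local SGD generalize better than SGD? ICLR, 2023.
- T. P. Krasulina. The method of stochastic approximation for the determination of the least eigenvalue of a symmetrical matrix. USSR Comput. Math. Math. Phys., 1969.
- D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins, H. Tanaka. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. ICLR, 2021.
- C. Ma, T. Obuchi. Understanding head geometry and dynamics in federated regression through a natural solution selection rule. arXiv:2609.39464, 2026.
- A. Nichol, J. Achiam, J. Schulman. On first-order meta-learning algorithms. arXiv:1803.02999, 2018.
- R. Pathak, M. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. NeurIPS, 2020.
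- K. Pillutla, K. Malik, A. Mohamed, M. Rabbat, M. Sanjabi, L. Xiao. Federated learning with partial model personalization. ICML, 2022.
- M. Wang. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057, 2026.
- S. Zhu, J. Zeng, Z. Kou, Y. Tong, Y. Liu. Predicting block-coordinate performance via cross-curvature. arXiv:2609.33489, 2026.

## Appendix A. Long-Run Analysis: Full Proofs

Sections A.1–A.3 prove Theorems 3–5. Section A.4 contains two technical lemmas and the proof of Proposition 2.

We use the standard identity for sampling without replacement. For vectors $z_i$ with mean $\bar z$ and cohort mean $\bar z_S$,

$$\mathbf E\|\bar z_S\|^2=\omega\|\bar z\|^2+\frac{1-\omega}{n}\sum_i\|z_i\|^2,\qquad\omega=\frac{n(m-1)}{m(n-1)}. \tag{5}$$

Note that $\omega>1/2$ if $m\ge2$, and $\omega<1$ if $m<n$. The letters $c,C$ denote positive constants that may change from line to line.

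### A.1 Instability of FedSim

Fix a small $\alpha>0$, set $\epsilon=\alpha^3$, and then take $\eta$ small. Until the last step, constants do not depend on $\alpha$ or $\eta$. We evaluate $g_i^j$ and $h^{jl}$ at $\pi(x^\star)$, which only multiplies them by positive numbers.

**Effective step sizes.** Let $\rho_j=\|u^j\|^2$ and $a_j=\eta/\rho_j$. Apply the rescaling that sends $x$ to $\pi(x)$ to an entire round. By (1), the result is a round started at $\pi(x)$, with $\eta$ replaced by $a_j$ on $u^j$ and by $\eta\rho_j$ on $v_i^j$.

Put $W_j=1+Y^j-Y^j(x^\star)$. Let $\sigma$ be the first round in which one of the following holds:

1. $\|\pi(x)-\pi(x^\star)\|>\epsilon$;
2. $\max_ja_j>\alpha$;
3. $\min_jW_j<1/2$.

When condition 1 fails, $Y^j=s_j/\rho_j-\rho_j$ with $c\le s_j\le C$. If condition 3 also fails, it follows that

$$\rho_j\le C,\qquad c\le\rho_jW_j\le C. \tag{6}$$

**The imbalance grows exponentially.** Before round $\sigma$, the rescaled local iterates stay within $O(\alpha)$ of $\pi(x^\star)$. In the original coordinates, every local gradient therefore satisfies

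$$\nabla_{u^j}F_i=\rho_j^{-1/2}\big(g_i^j+O(\alpha)\big),\qquad\nabla_{v^j}F_i=\rho_j^{1/2}\,O(\alpha).$$

Lemma 1 gives

$$\Delta W_j=\frac{\eta^2}{\rho_j}\Big[\Big(1-\frac1\tau\Big)\frac1m\sum_{i\in S}\|g_i^j\|^2-\|\bar g^j_S\|^2+O(\alpha)\Big].$$

Since $\sum_ig_i^j=0$, identity (5) shows that the bracket has conditional mean

$$\Big(\omega-\frac1\tau\Big)\frac1n\sum_i\|g_i^j\|^2+O(\alpha)\ge c.$$

By (6), the increments of $\log W_j$ have absolute value at most $C\eta^2$ and conditional mean at least $c\eta^2$.

Let $T=\lceil C_1\eta^{-2}\log(1/\eta)\rceil$. By Kolmogorov's maximal inequality for martingales, with probability $1-O(\eta^4T)$,

$$\log W_j^{(t)}\ge c\eta^2t-\tfrac12\qquad\text{for all } j \text{ and all } t\le\min(\sigma,T).$$

On this event condition 3 does not occur. Moreover $\sigma\le T$ for a large enough $C_1$, because (6) gives $W_j\le C/\eta$ before $\sigma$.

Suppose that condition 1 fails at $\sigma$. Then $W_j^{(\sigma)}\ge c\alpha/\eta$ for some $j$. Since $W_j$ starts at $1$ and $|\Delta\log W_j|\le C\eta^2$, each of the preceding $\lfloor1/\eta\rfloor$ rounds has $\max_ja_j\in[c_1\alpha,\alpha]$, for a constant $c_1>0$. Call a round before $\sigma$ with this property *critical*.

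**A critical round can force an exit.** Let $j$ maximize $a_j$ in a critical round, and work in rescaled coordinates.

If $m<n$, then (5) shows that some cohort has $\bar g_S^j\ne0$. For that cohort, $\Delta u^j=-a_j(\bar g_S^j+O(\alpha))$ has norm at least $c\alpha$.

If $m=n$, consider the $k$-th local iterate of device $i$. It differs from $\pi(x^\star)$ by $-(k/\tau)a_lg_i^l$ in each block $u^l$, up to a total error $O(\alpha^2+\eta)$. Taylor expansion gives

$$\Delta u^j=a_j\Big[\frac{1-1/\tau}{2}\sum_la_lh^{jl}+O(\alpha^2+\eta)\Big].$$

For $\tau=\infty$, the same formula follows by integrating over time. By Assumption 1, this vector has norm at least $c\alpha^2$.

In both cases $\Delta V^j=O(\eta)$. So the rescaling-invariant matrix $u^j(V^j)^\top$ changes by at least $c\alpha^2$. It varies by only $O(\alpha^3)$ over the region where condition 1 fails. Hence each critical round triggers condition 1 with conditional probability at least $1/\binom nm$. The probability of surviving $\lfloor1/\eta\rfloor$ critical rounds tends to zero, which proves the first claim.

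**The loss.** The last round moves $\pi(x)$ by $O(\alpha)$. Thus $\pi(x^{(\sigma)})$ lies in the compact set of normalized points at distance between $\epsilon$ and $C\alpha$ from $\pi(x^\star)$. If $\pi(x^\star)$ is a strict local minimizer and $\alpha$ is small, then $F-F(x^\star)$ has a positive minimum on this set. ∎

### A.2 Limit of FedSim

Write $q_i=v_i^2$ and $f=m/n$, and let $D_t$ be the disagreement in round $t$. Constants may now depend on $\eta$ and the initialization.

**The local flow.** With $w=vu$, the flow is

$$\dot u=-v\nabla\ell_i(w),\qquad\dot v=-\langle u,\nabla\ell_i(w)\rangle.$$

For $v>0$, $u\in\mathcal K$ and small $s>0$,

$$u+s\dot u=(1-sLv^2)u+sLv\big(w-\nabla\ell_i(w)/L\big)\in\mathcal K.$$

So $u$ stays in $\mathcal K$ as long as $v>0$. Also,

$$\tfrac{d}{ds}\|u\|^2=\tfrac{d}{ds}v^2=-2\langle w,\nabla\ell_i(w)\rangle.$$

By Assumption 2, there are $0<r<R$ such that this derivative is positive for $0<\|w\|\le r$ and negative for $\|w\|\ge R$. The quantities $\|u\|$, $v$ and $\|w\|$ rise and fall together. Hence

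$$\min(\|w(0)\|,r)\le\|w(s)\|\le\max(\|w(0)\|,R).$$

In particular $v$ stays positive, and

$$v(s)>v(0)\ \Rightarrow\ \|w(s)\|\le R,\qquad v(s)<v(0)\ \Rightarrow\ \|w(s)\|\ge r. \tag{7}$$

**Step 1: bounds for every cohort sequence.** Define the truncated imbalance $Y_M=\frac1m\sum_i\min(q_i,M)-\|u\|^2$. By Lemma 1,

$$\Delta Y_M=D_t+\frac1m\sum_{i\in S}\big(\Delta\min(q_i,M)-\Delta q_i\big).$$

A summand is negative only if $q_i^+>\max(q_i,M)$. In that case (7) gives $\|u\|^2<\|u_i^+\|^2\le R^2/M$, and the summand is at least $-\Delta q_i\ge-R^2/M$. Therefore

$$\Delta Y_M\ge D_t-\frac{R^2}{M}\,\mathbf 1\{\|u\|^2<R^2/M\}. \tag{8}$$

For $M=1$, this shows that $Y_1\ge\min(Y_1^{(0)},-2R^2)$ in all rounds. Hence $\|u^{(t)}\|$ is bounded.

Within a local flow, any increase of $\|u\|^2$ is at most $\min(\|u(s)\|^2,v(s)^2)\le R$. So $\|u\|\le B$ at all times, for a constant $B$. By (7), all gains then stay above $v_{\min}=\min(r/B,\min_iv_i^{(0)})$.

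Since $Y_M$ is bounded, summing (8) and letting $M\to\infty$ gives

$$\frac1T\sum_{t<T}D_t\to0. \tag{9}$$

**Step 2: a large gain solves the local problem.** Along the flow, $\frac d{ds}\ell_i(w)\le-v^2\|\nabla\ell_i(w)\|^2$ and $|v^2-q_i|\le B^2$. Strong convexity gives

$$\|v_i^+u_i^+-\theta_i\|\le\sqrt{L/\mu}\;e^{-\mu\eta(q_i-B^2)}\big(B\sqrt{q_i}+\|\theta_i\|\big).$$

Consequently, uniformly over reachable states,

$$\|u_i^+\|^2\le\frac{C}{q_i},\qquad u_i^+=\frac{\theta_i+o(1)}{\sqrt{q_i}}\quad\text{as } q_i\to\infty. \tag{10}$$

**Step 3: all gains are large in most rounds.** Let $\mathcal X$ be the closure of the reachable states in $\mathbb R^d\times[v_{\min},\infty]^n$. This set is compact. By (10), the round maps extend continuously to $\mathcal X$ if we set $(u_i^+,v_i^+)=(0,\infty)$ when $v_i=\infty$.

We claim that, from any state of $\mathcal X$ with some $v_i<\infty$, some cohort sequence produces positive disagreement. Suppose not. Since $m\ge2$, all $n$ vectors $u_j^+$ then coincide at every state reachable from this one.

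Now select device $i$ in every round. The pair $(u,v_i)$ follows that device's flow forever. Since $v_i\ge v_{\min}$, we have $v_iu\to\theta_i$, and the conservation law gives $u\to u_\infty\ne0$.

At a limit point of these states, $u_j^+=u_\infty$ for all $j$. Hence $v_j<\infty$, and conservation gives $v_j^+=v_j$. A gradient flow that returns to its starting point is stationary, so $v_ju_\infty=\theta_j$ for every $j$. This contradicts Assumption 2 and proves the claim.

Fix $M$. By the claim and compactness, there are an integer $h$ and a number $\beta_M>0$ such that

$$\mathbf E\big[D_t+\dots+D_{t+h-1}\mid x^{(t)}\big]\ge\beta_M\qquad\text{whenever }\min_iq_i^{(t)}\le M.$$

Apply the strong law for bounded martingale differences on each residue class of $t$ modulo $h$. Together with (9), it shows that the rounds with $\min_iq_i\le M$ have density zero almost surely.

**Step 4: comparison with the profile.** Let

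$$\lambda=\min_iq_i/\xi_i,\qquad\Lambda=\max_iq_i/\xi_i.$$

The conservation law gives

$$\Delta q_i=\mathbf 1\{i\in S^{(t)}\}\big(\|u_i^+\|^2-\|u^{(t)}\|^2\big).$$

By Step 1, each $q_i$ changes by at most a constant factor per round. For $t\ge1$, (10) then gives $|\Delta q_i|\le C/\lambda$ and $\Delta q_i\le C/q_i$. Hence

$$|\Delta(\lambda^2)|\le C,\qquad\Lambda_t^2\le Ct. \tag{11}$$

Divide the rounds $t\ge1$ into blocks of a fixed length $K$. For a block, let $e$ be the total variation distance between the empirical law of its pairs $(S^{(t-1)},S^{(t)})$ and the uniform law. These variables are identically distributed, and those of even blocks are independent, as are those of odd blocks. Their running average therefore converges almost surely to their mean $\bar e_K$, and $\bar e_K\to0$ as $K\to\infty$.

Use unprimed symbols at the start of a block and primed symbols at its end. Applying (10) to $u_i^+$ and to the terms averaged in $u^{(t)}$ gives

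$$q_i'-q_i=Kf\Big(\frac{\|\theta_i\|^2}{q_i}-b(q)\Big)+\frac K\lambda\big(O(e)+o(1)\big). \tag{12}$$

Here $o(1)$ refers to $\lambda\to\infty$ with $K$ fixed, and the constant in $O(e)$ does not depend on $K$.

Since $\langle\theta_i,\theta_j\rangle\ge0$, the function $b$ decreases in each coordinate. It is also homogeneous of degree $-1$. Thus

$$b(\xi)/\Lambda\le b(q)\le b(\xi)/\lambda.$$

Let $i$ attain the minimum defining $\lambda'$. Then $\lambda\le q_i/\xi_i\le\lambda(1+o(1))$. By (4), the first parenthesis in (12) is at least $(\xi_i/2-o(1))/\lambda$. Therefore

$$\lambda'^2-\lambda^2\ge2\lambda(\lambda'-\lambda)\ge K\big(f-O(e)-o(1)\big).$$

By Step 3, the blocks that start with $\lambda$ below any fixed level have density zero. By (11), each of them lowers $\lambda^2$ by at most $CK$. Summing over blocks and letting $K\to\infty$ gives $\liminf_t\lambda_t^2/t\ge f$.

By (11), the ratio $\Lambda/\lambda$ is now eventually bounded by a constant. Apply (12) to an index attaining $\Lambda'$. In the same way,

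$$\Lambda'^2-\Lambda^2\le K\big(f+O(e)+o(1)\big),$$

so $\limsup_t\Lambda_t^2/t\le f$.

Thus $q_i^{(t)}/\sqrt{ft}\to\xi_i$ for all $i$. The formula for the predictors follows from (10). Finally, (4) shows that equal norms give equal $\xi_i$. ∎

### A.3 Convergence of FedAlt

**One round.** Put

$$\rho=\|u\|^2,\quad y=u/\sqrt\rho,\quad a=\eta/\rho,\quad c_i=\langle y,\theta_i\rangle,\quad r_i=\theta_i-c_iy.$$

The minimizing gain is $v_i=c_i/\sqrt\rho$. The shared steps give $u_i^+=u+p_iv_ir_i$, where $p_i=\gamma\sum_{k<\tau}(1-\gamma v_i^2)^k$, or the limit of this sum for $\tau=\infty$. Hence

$$u^+=\sqrt\rho\,(y+a\zeta),\qquad\zeta=\frac1m\sum_{i\in S}\frac{p_i}{\eta}c_ir_i\perp y,\qquad\rho^+=\rho+\frac{\eta^2\|\zeta\|^2}{\rho}. \tag{13}$$

So $\rho$ never decreases, and $\gamma v_i^2\le1$ in every round. This implies $p_iv_i^2\le1$, which keeps $u$ in $\mathcal K$. In particular $c_i\ge c$. Inequality (15) below also gives

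$$\frac{1}{1+ac_i^2}\le\frac{p_i}{\eta}\le1.$$

**Descent.** Let $\Sigma=\frac1n\sum_i\theta_i\theta_i^\top$, with largest eigenvalues $\lambda_1\ge\lambda_2$. The Gram matrix of the $\theta_i$ has positive entries. By the Perron–Frobenius theorem, $\lambda_1>\lambda_2$, and the top unit eigenvector $y^\star$ is a positive combination of the $\theta_i$. Hence $\langle y,y^\star\rangle\ge c$.

With $\psi=1-\langle y,y^\star\rangle$, we have

$$\tfrac12(\lambda_1-\lambda_2)\psi\le\Phi(u)-F^\star=\tfrac12(\lambda_1-y^\top\Sigma y)\le\lambda_1\psi.$$

Moreover, $y^+=y+a\zeta+O(a^2)$ and $\mathbf E[\zeta\mid u]=\Sigma y-(y^\top\Sigma y)y+O(a)$. Taking inner products with $y^\star$ yields

$$\mathbf E[\psi^+\mid u]\le(1-ca)\psi+Ca^2, \tag{14}$$

with constants depending only on the $\theta_i$.

By (13), $\rho^2$ has bounded increments. So $a_t\ge c'/\sqrt{t+1}$, where primed constants may also depend on the parameters of the algorithm.

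**Partial participation.** The $\theta_i$ are not all parallel, so $\sum_i\|r_i\|^2\ge c$. For $m<n$, identity (5) then gives $\mathbf E[\|\zeta\|^2\mid u]\ge c'$. By (13) and Azuma's inequality, $\rho_t^2\ge c'(t+1)$ except with probability exponentially small in $t$.

Since also $a_t\le a_0$, we get $\mathbf E\,a_t^2\le C'/(t+1)$. Now (14) gives

$$\mathbf E\,\psi_{t+1}\le\Big(1-\frac{c'}{\sqrt{t+1}}\Big)\mathbf E\,\psi_t+\frac{C'}{t+1}.$$

Induction yields $\mathbf E\,\psi_t=O(t^{-1/2})$, which proves (a).

**Full participation.** If $ca_0>1$, then (b) follows from $\psi\le1$. Otherwise, (14) gives

$$\psi_{t+1}-Ca_0/c\le(1-ca_t)(\psi_t-Ca_0/c).$$

Since $\sum_ta_t=\infty$, we obtain $\limsup_t\psi_t\le Ca_0/c$, which proves (b). ∎

### A.4 Technical Lemmas

**Lemma 6 (The Profile).** Under Assumption 2 with $m\ge2$, system (4) has exactly one positive solution.

*Proof.* Given the value $\beta=b(\xi)>0$, equation (4) forces

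$$\xi_i=\xi_i(\beta):=\sqrt{\beta^2+2\|\theta_i\|^2}-\beta.$$

By homogeneity, it remains to solve $b(\beta\,\xi(\beta))=1$. As $\beta$ runs over $(0,\infty)$, the quantity $\beta\xi_i(\beta)=\|\theta_i\|^2-\xi_i(\beta)^2/2$ increases strictly from $0$ to $\|\theta_i\|^2$. So $b(\beta\,\xi(\beta))$ decreases strictly from $\infty$ to

$$\mathbf E\,\Big\|\frac1m\sum_{j\in S}\frac{\theta_j}{\|\theta_j\|}\Big\|^2.$$

This number is less than $1$, because some cohort contains two different unit vectors. ∎

**Lemma 7 (Squared Steps and Displacement).** Let $d_0,\dots,d_{\tau-1}$ be the steps of gradient descent with step size $\gamma$. Suppose that the function is $L'$-smooth on a convex set containing the iterates, and that $\kappa=\gamma L'<1$. Then

$$\sum_k\|d_k\|^2\le\frac{1/\tau+3\kappa}{1-\kappa}\,\Big\|\sum_kd_k\Big\|^2.$$

*Proof.* For $z\in[0,1]$,

$$\Big(\frac1\tau+1-z\Big)\sum_{k<\tau}z^k=\frac1\tau\sum_{k<\tau}z^k+1-z^\tau\ge1. \tag{15}$$

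Put $E=\sum_k\|d_k\|^2$ and $d=\sum_kd_k$. Smoothness gives $\|d_{k+1}\|\ge(1-\kappa)\|d_k\|$. So (15) with $z=(1-\kappa)^2$ yields $\|d_0\|^2\le(1/\tau+2\kappa)E$.

Bound $\gamma$ times the total decrease of the function from below by the descent lemma, and from above by smoothness between the endpoints:

$$\Big(1-\frac\kappa2\Big)E\le\|d_0\|\,\|d\|+\frac\kappa2\|d\|^2\le\frac E2+\frac12\Big(\frac1\tau+3\kappa\Big)\|d\|^2.$$

Rearranging proves the lemma. ∎

**Proof of Proposition 2.** At a fixed point, $v_i^+=v_i$ and $u^+=u$. The factor $\vartheta$ in Lemma 7 is less than $1$ when $\tau\ge2$ and $\kappa<1/8$. Summing (3) over $j$ and applying Lemma 7 gives

$$0\ge\frac{1-\vartheta}{n}\sum_i\|u_i^+-u\|^2.$$

So every device has zero displacement. By Lemma 7, all of its local steps vanish, and hence $\nabla F_i(x)=0$. ∎
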